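# Signal Strength Estimation in Logistic Regression Using a Bounded Loss: The Minimax Rate under Unknown Covariance and Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional corrections to logistic regression require the signal strength $\kappa^2$. Li & Liu (2026) estimate it consistently by data splitting when $n/p>2$, the unknown covariance is well conditioned, and stability and identifiability assumptions hold. We give an estimator that needs none of these conditions, and we allow an adversary to replace any $k$ observations. For Gaussian covariates with arbitrary unknown covariance, bounded $\kappa$ and all $n>p$, the minimax error for $\kappa^2$ has exact order
$$\min\Big\{1,\ \frac1{\sqrt{n-p}}+\frac{k}{n-p}\log\frac{en}{n-p}\Big\}.$$
For well-conditioned covariance and any fixed $n/p>1$, the optimal error $n^{-1/2}+k/n$ is attained in polynomial time. We also prove that the identifiability assumption of Li and Liu can fail.

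## 1. Introduction

Let $D=\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d. sample with
$$X_i\sim N(0,\Sigma),\qquad \mathbb P(Y_i=1\mid X_i)=\rho'(X_i^\top\beta_*),\qquad \rho(t)=\log(1+e^t),$$
where $Y_i\in\{0,1\}$ and $\Sigma\in\mathbb R^{p\times p}$ is positive definite and unknown. When $p$ is comparable to $n$, fitted coefficients carry bias and variance factors that depend on $\kappa^2=\beta_*^\top\Sigma\beta_*$ (Sur & Candès, 2019). Inference therefore requires an estimate of $\kappa$, although $\beta_*$ cannot be estimated consistently.

Li & Liu (2026) fit a generalized ridge estimator, with penalty $\frac{\lambda}{2n}\sum_i(X_i^\top\beta)^2$, to two halves of the sample. They estimate one of two functions $F_1(\kappa)$, $F_2(\kappa)$ from the fits and invert it. Their main result, Theorem 5.5, gives consistency under four conditions: $n/p=\delta>2$, eigenvalues of $\Sigma$ bounded away from zero and infinity, leave-one-out stability, and strict monotonicity of $F_1,F_2$ (their Assumption 5.4).

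The method also needs every observation to follow the model. Suppose one feature vector is replaced by $t\Sigma\beta_*$. The optimal objective value is at most $\log2$, so the penalty forces $\beta_*^\top\Sigma\hat\beta\to0$ as $t\to\infty$. One observation thus erases the signal from the fit.

We determine exactly how many observations are needed and how many of them may be corrupted. Let $\mathcal B_k(D)$ be the set of data sets that differ from $D$ in at most $k$ observations, and define
$$\mathrm{err}_k(\hat\kappa)=\sup_{D'\in\mathcal B_k(D)}|\hat\kappa(D')^2-\kappa^2|.$$
The adversary may inspect the whole sample and change both features and labels. Our only assumption on $(\Sigma,\beta_*)$ is that $\kappa\le K$ for a known constant $K>0$. For $n\ge p$, put
$$d=n-p+1,\qquad L=\log\frac{en}{d},\qquad \mathcal R=\min\Big\{1,\ \frac1{\sqrt d}+\frac{kL}{d}\Big\},\tag{1}$$
and put $\mathcal R=1$ for $n<p$. Unless stated otherwise, $c,C$ denote positive constants depending only on $K$.

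### 1.1. Contributions

**First**, we prove that the minimax risk has order $\mathcal R$ for all $n,p,k$ (Theorem 5.1). Uniformly consistent estimation is possible if and only if $n-p\to\infty$ and $kL=o(n-p)$. The estimator does not use $k$, and the logarithm in (1) is necessary.

**Second**, under the eigenvalue condition of Li and Liu, we attain the optimal error $n^{-1/2}+k/n$ in polynomial time for every $\delta>1$ (Theorem 5.3). There is no additional factor $\log(n/k)$.

**Third**, we show that their Assumption 5.4 is a real restriction. For every $\delta>4$ and all small $\lambda$, neither $F_1$ nor $F_2$ is monotone (Theorem 4.2).

### 1.2. Related work

**Signal strength from clean data.** ProbeFrontier (Sur & Candès, 2019) and SLOE (Yadlowsky et al., 2021) are designed for nonseparable data. The closest guarantees to ours come from moment methods. Chen et al. (2024) obtain root-$n$ consistency, including for unknown $\Sigma$ when $p<cn$. Sterzinger (2026) gives a consistent estimator for $\delta>1$ that allows an intercept. Kong & Valiant (2018) go below $n=p$ under spectral bounds, and show for linear models that order $p$ observations are necessary without them. Chen & Mazumdar (2026) study minimax estimation of the coefficient vector and its norm for strong signals. These results concern $k=0$. In that case our upper bound can be obtained from the classical residual sum of squares, and we claim little novelty for it.

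**Contaminated data.** The lower bound of order $k/n$ follows a standard argument (Chen et al., 2018). The closest high-dimensional result is that of Canonne et al. (2023). They determine, up to logarithms, the sample size needed to test robustly whether a Gaussian mean is zero when the covariance is the identity. We know of no earlier sharp rate for the signal strength under corruption with unknown covariance.

**Techniques.** Redescending losses are classical (Hampel et al., 1986). Their link to sparse regression is developed by She & Owen (2011), and our loss corresponds to the penalty of Zhang (2010). Eliminating the design and applying restricted isometry follows Candès & Tao (2005) and Baraniuk et al. (2008). Calibration by simulation is indirect inference (Genton & Ronchetti, 2003). Our algorithm uses spectral filtering (Diakonikolas & Kane, 2023) and local convexity (Loh, 2017). The lower bound uses the Hamming distance to a decision region, as in Hopkins et al. (2023), together with soft covering (Wyner, 1975) and a Gaussian spectral gap argument (Amit, 1996). Appendix E uses a cone form of the state equations, as in Bellec & Koriyama (2023).

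## 2. Overview of the theory and method

We regress the signs $2Y_i-1$ on $X_i$ with a bounded loss and keep only the optimal value $S$. This statistic has four properties.

1. Its distribution depends on $(\Sigma,\beta_*)$ only through $\kappa$.
2. Replacing one observation changes it by $O(L)$.
3. Its fluctuations have order at most $\sqrt d$, even when $d\ll n$.
4. Its median decreases in $\kappa^2$ with slope at least of order $d$.

Inverting the median then gives (1). Bounding the loss biases $S$ relative to least squares. We control the slope of the median directly, so this bias is calibrated away.

For the lower bound, an unrestricted covariance hides all but $d$ linear measurements of the vector of signed linear predictors. Corrupting one observation moves these measurements along one of $n$ random directions in $\mathbb R^d$. The freedom to choose among those directions produces the factor $L$.

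Section 3 defines the statistic. Section 4 studies its relationship with $\kappa$, and that of the ridge proxies. Section 5 gives the estimation theorems. All proofs are in the appendices.

## 3. A bounded-loss statistic for separable and corrupted data

Assume $n\ge p$. Fix a sufficiently small $\eta\in(0,1)$ and then a sufficiently large $\tau_0$, both depending only on $K$. Set
$$\tau^2=\tau_0Ld/n,\qquad \nu=\eta d/n,$$
$$\psi(t)=\operatorname{sign}(t)\min\big\{|t|,\ (\tau-\nu(|t|-\tau))_+\big\},\qquad \ell(t)=2\int_0^t\psi(u)\,du.$$
Thus $\ell(t)=t^2$ for $|t|\le\tau$, and $\ell(t)=\tau^2+(\tau^2-\psi(t)^2)/\nu$ otherwise. In particular, $0\le\ell\le2\tau_0L/\eta$.

If $d<\tau_0L$, we instead take $\psi(t)=t$ and $\ell(t)=t^2$. In that case one corrupted observation already makes $\mathcal R$ of constant order.

With $U_i=(2Y_i-1)X_i$, define
$$S(D)=\min_{\beta\in\mathbb R^p}\sum_{i=1}^n\ell(1-U_i^\top\beta).\tag{2}$$
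The objective is a nonnegative quadratic on each of finitely many polyhedra. The minimum is therefore attained, by the Frank–Wolfe theorem, whether or not the data are separable. For $d\ge\tau_0L$,
$$|S(D')-S(D)|\le k\|\ell\|_\infty\le CkL\qquad\text{for all }D'\in\mathcal B_k(D).\tag{3}$$

The statistic is invariant under invertible linear changes of the features. Given $n$ and $p$, its law therefore depends only on $\kappa$. Let $M(\kappa)$ be its smallest median.

**Theorem 3.1.** *For all $\kappa,u\in[0,K]$:*

1. *If $1\le t\le d$, then $\mathbb P\big(|S(D)-M(\kappa)|>C\sqrt{dt}\big)\le Ce^{-ct}$.*
2. *If $|u-\kappa|\le K/n$, then $|M(u)-M(\kappa)|\le C\sqrt d$.*

## 4. On the relationship between proxies and signal strength

The median of $S$ determines $\kappa^2$ at resolution $d^{-1/2}$ throughout $[0,K]$, including at zero.

**Theorem 4.1.** *For $0\le\kappa<\kappa'\le K$,*
$$M(\kappa)-M(\kappa')\ge cd(\kappa'^2-\kappa^2)-C\sqrt d.$$

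The proxies of Li and Liu behave differently. They are $F_1=\sigma_*^2$ and $F_2=\kappa^2\alpha_*^2$, where $(\alpha_*,\sigma_*)$ solves their system (5) at the half-sample ratio $\delta/2$. We restate that system in Appendix E.

Let $\phi$ be the standard normal density. Let $V$ have density
$$f_\kappa(v)=2\rho'(\kappa v)\phi(v),$$
and let $Z\sim N(0,1)$ be independent of $V$. The separability boundary of Candès & Sur (2020) is $\Phi(\kappa)=\min_b\mathbb E(bV+Z)_-^2$, where $x_-=\max(-x,0)$. It decreases continuously and strictly from $1/2$ to $0$. For $\delta>4$, define $\kappa_c$ by $\Phi(\kappa_c)=2/\delta$.

**Theorem 4.2.** *Fix $\delta>4$ and $0<\kappa_-<\kappa_c<\kappa_+$. For $j=1,2$, as $\lambda\downarrow0$,*
$$F_j(\kappa_-)=O(1),\qquad F_j(\kappa_c)\ge c\lambda^{-1/3},\qquad F_j(\kappa_+)=O(\log^2(1/\lambda)),$$
*with constants depending on $\delta,\kappa_\pm$. Hence, on any fixed interval with $\kappa_c$ in its interior, neither proxy is monotone once $\lambda$ is small enough.*

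The theorem makes no claim about the particular value $\lambda=0.1$ used in their experiments.

## 5. Estimating the signal strength

### 5.1. Arbitrary covariance

> **Algorithm 1.** Signal strength estimation with a bounded loss
>
> **Input:** observed data $D'$ and the bound $K$.
>
> **Step 1 (Calibration).** Find $M(u)$ on the grid $\{jK/n:0\le j\le n\}$.
>
> **Step 2 (Proxy).** Compute $S(D')$ from (2).
>
> **Output:** the smallest grid point $\hat\kappa$ minimizing $|S(D')-M(u)|$. If $n<p$, output $0$.

**Theorem 5.1** (Minimax rate). *Let $n,p\ge1$ and $k\ge0$.*

1. *If $n\ge p$, then for all $(\Sigma,\beta_*)$ with $\kappa\le K$ and all $t\ge1$, Algorithm 1 satisfies*
$$\mathbb P\Big(\mathrm{err}_k(\hat\kappa)>C\Big(\sqrt{\frac td}+\frac{kL}{d}\Big)\Big)\le Ce^{-ct}.$$
2. *For every estimator $\tilde\kappa$, there is a pair $(\Sigma,\beta_*)$ with $\kappa\le K$ such that $\mathbb P(\mathrm{err}_k(\tilde\kappa)\ge c\mathcal R)\ge1/10$.*

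*Consequently,*
$$c\mathcal R\le\inf_{\tilde\kappa}\ \sup_{(\Sigma,\beta_*):\,\kappa\le K}\mathbb E\,\mathrm{err}_k(\tilde\kappa)\le C\mathcal R.$$

*Remark 5.2.* At a fixed ratio $n/p>1$, uniform consistency is possible exactly when $k=o(n)$. If $n-p\asymp n^a$ with $0<a<1$, it is possible exactly when $k=o(n^a/\log n)$. An error $\varepsilon$ in $\kappa^2$ gives an error at most $\min(\sqrt\varepsilon,\varepsilon/\kappa)$ in $\kappa$.

### 5.2. Well-conditioned covariance

Problem (2) is not convex. Under eigenvalue bounds, a filtering step makes it convex on a ball containing the clean minimizer.

**Theorem 5.3.** *Suppose $n\ge\delta p$ and $C_\Sigma^{-1}I\preceq\Sigma\preceq C_\Sigma I$, for known constants $\delta>1$ and $C_\Sigma\ge1$. There is a randomized polynomial-time estimator, not depending on $k$, such that for all $\kappa\le K$, $k\ge0$ and $t\ge1$,*
$$\mathbb P\Big(\mathrm{err}_k(\hat\kappa)>C\Big(\sqrt{\frac tn}+\frac kn\Big)\Big)\le Ce^{-ct}.$$
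*Here $c,C$ depend only on $K,\delta,C_\Sigma$. The order $\min\{1,n^{-1/2}+k/n\}$ is optimal even when $\Sigma=I$ is known.*

Running time counts arithmetic operations, random draws and eigendecompositions.

## 6. Discussion

The signal strength can be estimated at the optimal rate without an identifiability assumption or a restriction on the covariance. The effective sample size is $n-p$, and each corrupted observation costs $L/(n-p)$.

The results use Gaussian covariates, and we have not optimized the constants or their dependence on $K$. We do not know whether the rate in Theorem 5.1 can be attained in polynomial time when the covariance is unrestricted and $k$ is large.

## A. Structure of the minimizer

### A.1. Reformulation

**Lemma A.1.**

1. *The label $Y_i$ is a fair coin independent of $U_i$. An invertible linear map takes $U_i$ to $(V_i,G_i)$, where $V_i\sim f_\kappa$ and $G_i\sim N(0,I_{p-1})$ are independent.*
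2. *We have $|V_i|\overset d=|Z|$ and $(-\log f_\kappa)''\ge1$. The mean $\mu(\kappa)=\mathbb EV_i$ satisfies $\mu(0)=0$, $\mu<0.8$, and $\mu'\ge c_K>0$ on $[0,K]$.*
3. *The quantile coupling of $V_i\sim f_\kappa$ and $V_i'\sim f_{\kappa+h}$, for $h>0$, satisfies $0\le V_i'-V_i\le h$.*

*Proof.* The joint density of $(U_i,Y_i)$ at $(u,y)$ is $\rho'(u^\top\beta_*)\phi_\Sigma(u)$, where $\phi_\Sigma$ is the $N(0,\Sigma)$ density. Whitening and rotating gives part 1.

For part 2, write $f_\kappa(v)=\phi(v)(1+\tanh(\kappa v/2))$. Then $\mu(\kappa)=\mathbb E[Z\tanh(\kappa Z/2)]$. Also, $\log\rho'$ is concave.

Finally, the distribution function $\mathsf F_\kappa$ satisfies
$$0\le-\partial_\kappa\mathsf F_\kappa(v)=\int_{|v|}^\infty2u\rho''(\kappa u)\phi(u)\,du\le2\rho''(\kappa v)\phi(v)\le f_\kappa(v).\tag{6}$$
Each quantile therefore has derivative in $[0,1]$ with respect to $\kappa$. ∎

From now through Appendix D, let $V\in\mathbb R^n$ and $G\in\mathbb R^{n\times(p-1)}$ collect these coordinates. Then
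$$S=\min_{a,w}\sum_i\ell\big((\mathbf1-aV-Gw)_i\big).\tag{7}$$
Let $P$ project onto $\operatorname{col}(G)^\perp$. It is a uniformly random projection of rank $d$, independent of $V$. Since $\ell(t)\le t^2$, we have $S\le\|P\mathbf1\|^2$. As $\mathbb E\|P\mathbf1\|^2=d$, it follows that $0\le M(\kappa)\le2d$.

### A.2. A high-probability event

Write $\langle x,y\rangle_n=x^\top y/n$, with norm $\|\cdot\|_n$, and write $[x,y]=x^\top Py/d$. Let $B$ be either $0$ or $(V'-V)/h$, with $V'$ coupled as in Lemma A.1. Its entries are i.i.d. in $[0,1]$.

Put $s=\lceil16d/(\tau_0L)\rceil$ if $d\ge\tau_0L$, and $s=0$ otherwise. Let $\Omega$ be the event that the following hold for every index set $I$ with $|I|\le4s$.

- (i) $|[x,y]-\langle x,y\rangle_n|\le\eta\|x\|_n\|y\|_n$ for all $x,y$ in the span of $\mathbf1,V,B$ and the vectors supported on $I$.
- (ii) $\sum_{i\in I}(1+V_i^2)\le\eta^2n$.
- (iii) The averages of $V_i,V_i^2,B_i,V_iB_i$ are within $\eta$ of their means.

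**Lemma A.2.** *For fixed $\eta$ and all sufficiently large $\tau_0$, we have $\mathbb P(\Omega^c)\le Ce^{-cd}$.*

*Proof.* We have $4s\le68d/(\tau_0L)$. For $\tau_0\ge68$, this gives
$$\log\binom n{4s}\le\frac{68(2+\log\tau_0)}{\tau_0}\,d.$$
For fixed $x$, the Johnson–Lindenstrauss bound states that
$$\mathbb P\big(|[x,x]-\|x\|_n^2|>\tfrac\eta2\|x\|_n^2\big)\le2e^{-c\eta^2d}.$$
Condition on $V,B$ and apply it on a $1/4$-net of the unit sphere of each span. Each net has at most $9^{4s+3}$ points, so a union bound proves (i) for large $\tau_0$.

For (ii), use $\mathbb P(\chi^2_{4s}>\eta^2n/2)\le4^se^{-\eta^2n/8}$ and the same union bound. Bernstein's inequality gives (iii). ∎

Below, $O(\eta)$ has an absolute implied constant, and $\mu=\mu(\kappa)$. On $\Omega$,
$$[\mathbf1,\mathbf1]=1+O(\eta),\qquad[V,V]=1+O(\eta),\qquad[\mathbf1,V]=\mu+O(\eta).$$
Moreover, every $u$ with at most $4s$ nonzero entries satisfies
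$$[u,u]\ge(1-\eta)\|u\|_n^2,\qquad|[\mathbf1,u]|+|[V,u]|=O(\eta)\|u\|_n.\tag{8}$$

### A.3. Location of the minimizer

Let $(a,w)$ minimize (7). Put $e=\mathbf1-aV-Gw$, $q=\psi(e)$ and $z=e-q$, with $\psi$ applied entrywise. Stationarity gives
$$q=P(\mathbf1-aV-z),\qquad V^\top q=0.\tag{9}$$

**Lemma A.3.** *On $\Omega$, we have $S\le2d$, $a=\mu+O(\eta)$ and $\|z\|_n=O(\eta)$. Moreover, $a\ge\mu/2-2|\zeta|/d$ on $\Omega$, for a random variable $\zeta$ with $\mathbb E\zeta^2\le d$.*

*Proof.* Define $e^0,q^0,z^0$ in the same way from a minimizer of (7) subject to $a=0$, chosen as a function of $G$. Then $q^0=P(\mathbf1-z^0)$. Both optimal values are at most $\|P\mathbf1\|^2$, which is at most $2d$ on $\Omega$. Since $\psi^2\le\ell$, the same bounds hold for $\|q\|^2$ and $\|q^0\|^2$.

**Step 1: sparsity.** We claim that $z$ and $z^0$ each have at most $2s$ nonzero entries. For the squared loss both vanish. Otherwise, $z_i\ne0$ only if $|e_i|>\tau$.

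An index with $|e_i|>\tau$ and $|q_i|\le\tau/2$ contributes at least $3\tau^2/(4\nu)\ge3\tau_0L/4$ to $S$. There are at most $s$ such indices.

If $|I|=s$, then $\|q_I\|^2=q^\top Pq_I$ and (i) give
$$\|q_I\|^2\le(2d/n)\|q\|^2\le4d^2/n\le s\tau^2/4.$$
Hence fewer than $s$ indices have $|q_i|>\tau/2$. The same argument applies to $z^0$.

**Step 2: the fit with $a=0$.** Since $q_i^0z_i^0\ge0$, we have $[\mathbf1-z^0,z^0]\ge0$. By (8), $\|z^0\|_n=O(\eta)$. Consequently,
$$\mathbf1^\top q^0/d=1+O(\eta),\qquad V^\top q^0/d=\mu+O(\eta).\tag{10}$$

**Step 3: comparison.** Put $u=z-z^0$, so that $q-q^0=-P(aV+u)$. The slopes of $\psi$ lie in $[-\nu,1]$, which implies $(q_i-q_i^0)u_i\ge-\nu u_i^2$. Summing and using $\nu=\eta d/n$ gives
$$[aV+u,u]\le\eta\|u\|_n^2.$$
By (8), $\|u\|_n=O(\eta)|a|$. Since $V^\top q=0$,
$$V^\top q^0/d=[aV+u,V]=a(1+O(\eta)).\tag{11}$$
Together with (10), this proves the first assertions.

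Finally, let $\zeta=(V-\mu\mathbf1)^\top q^0$. As $q^0$ is independent of $V$, we have $\mathbb E\zeta^2\le\mathbb E\|q^0\|^2\le d$. Equations (10) and (11) give $a(1+O(\eta))=\mu(1+O(\eta))+\zeta/d$, which proves the last assertion. ∎

## B. Proofs of Theorems 3.1 and 4.1 and Theorem 5.1 part 1

Since $0\le M\le2d$, all three results are trivial for bounded $d$ after enlarging $C$. We assume that $d$ exceeds a large constant.

### B.1. Proof of Theorem 3.1

Define $\operatorname{pen}(z)=\sup_t\{\ell(t)-(t-z)^2\}\in[0,\infty]$. Then $\ell(t)\le(t-z)^2+\operatorname{pen}(z)$. Equality holds at $z=t-\psi(t)$, because the function inside the supremum is concave and is then stationary at $t$. Minimizing over $w$ in (7) gives
$$S=\min_{a,z}\Big\{\|P(\mathbf1-aV-z)\|^2+\sum_i\operatorname{pen}(z_i)\Big\},$$
and the pair $(a,z)$ in (9) attains this minimum.

Define $\tilde S$ by restricting to $|a|\le1$ and $\|z\|\le\sqrt n$, and replacing $V$ by its projection onto the ball of radius $2\sqrt n$. Take $B=0$. By Lemma A.3, $S=\tilde S\le2d$ on $\Omega$.

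Write $P=O^\top P_0O$, with $P_0$ fixed and $O$ Haar distributed on $SO(n)$. Then $\tilde S^{1/2}$ is $1$-Lipschitz in $V$, and $4\sqrt n$-Lipschitz in $O$ for the Frobenius norm.

A $1$-Lipschitz function of $O$ deviates from its mean by more than $x$ with probability at most $2e^{-cnx^2}$ (Meckes, 2019, Theorem 5.17). For $V$, the corresponding bound is $2e^{-x^2/2}$, since $(-\log f_\kappa)''\ge1$ (Ledoux, 2001). Apply these bounds successively. With $m(\kappa)=\mathbb E\tilde S^{1/2}$, we obtain
$$\mathbb P\big(|\tilde S^{1/2}-m(\kappa)|>\sqrt t\big)\le4e^{-ct}.$$
In particular, $m(\kappa)\le C\sqrt d$. Lemma A.2 now gives
$$\mathbb P\big(|S-m(\kappa)^2|>C\sqrt{dt}\big)\le Ce^{-ct},\qquad1\le t\le d.$$
Taking $t$ to be a large constant shows that $|M(\kappa)-m(\kappa)^2|\le C\sqrt d$. This proves part 1.

The coupling of Lemma A.1 gives $|m(u)-m(\kappa)|\le\sqrt n\,|u-\kappa|$, which proves part 2. ∎

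### B.2. Proof of Theorem 4.1

First let $\kappa'=\kappa+h$ with $h\le c_K/4$. Use the quantile coupling $V'=V+hB$ and the same $G$. Write $S'$ for the statistic at $\kappa'$.

The vector $e-ahPB$ is a feasible residual for $S'$. Since $\ell(t+x)\le\ell(t)+2\psi(t)x+x^2$, equation (9) gives
$$S-S'\ge ahd\,\big(2[\mathbf1-aV-z,B]-ah[B,B]\big).\tag{12}$$
On $\Omega$, Lemma A.3 shows that $[\mathbf1-aV-z,B]=\mathbb E[(1-\mu V_1)B_1]+O(\eta)$. Both $V_1$ and $V_1'$ have second moment one, so
$$\mathbb E[(1-\mu V_1)B_1]=\frac{\mu(\kappa')-\mu+\mu(1-\mathbb EV_1V_1')}{h}\ge c_K.$$
Also $|a|\le1$ and $[B,B]\le2$. For small $\eta$, the parenthesis in (12) therefore lies in $[c_K/2,C]$.

On $\Omega\cap\{|\zeta|\le10\sqrt d\}$, we have $a\ge c_K\kappa/2-20/\sqrt d$. Hence $S-S'\ge c\kappa hd-C\sqrt d$ there. By Theorem 3.1, with positive probability this event occurs and both $S$ and $S'$ are within $C\sqrt d$ of their medians. Thus
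$$M(\kappa)-M(\kappa+h)\ge c\kappa hd-C\sqrt d.$$

For general $\kappa<\kappa'$, divide the interval into $\max\{2,\lceil4K/c_K\rceil\}$ equal parts and add these inequalities. The left Riemann sum of $\int_\kappa^{\kappa'}u\,du$ is at least $(\kappa'^2-\kappa^2)/4$. ∎

### B.3. Proof of Theorem 5.1 part 1

The error never exceeds $K^2$. We may therefore assume that $t\le d$, and that $k=0$ if $d<\tau_0L$. By (3) and Theorem 3.1, with probability at least $1-Ce^{-ct}$,
$$|S(D')-M(\kappa)|\le C(\sqrt{dt}+kL)\qquad\text{for all }D'\in\mathcal B_k(D).$$
Comparing $\hat\kappa$ with the grid point nearest to $\kappa$ gives
$$|M(\hat\kappa)-M(\kappa)|\le2|S(D')-M(\kappa)|+C\sqrt d.$$
Theorem 4.1 completes the proof. The argument is unchanged if the grid values of $M$ are known only to within $C\sqrt d$. ∎

## C. Proof of Theorem 5.1 part 2: the lower bound

### C.1. Moving a Gaussian along few directions

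Suppose $A_1,\dots,A_N$ span $\mathbb R^d$. Let $\mathsf d_A(y,y')$ be the least number of these vectors whose span contains $y'-y$. This is a bounded, translation-invariant, lower semicontinuous metric. For two laws, let $\mathcal W_A$ be the minimum of $\mathbb E\,\mathsf d_A(y,y')$ over their couplings.

By Kantorovich–Rubinstein duality for lower semicontinuous metrics (Villani, 2003, Theorem 1.14), $\mathcal W_A$ equals the supremum of the differences of expectations of measurable $1$-Lipschitz functions. In particular, it satisfies the triangle inequality. Write $\gamma_\vartheta=N(\vartheta,I_d)$.

**Lemma C.1.** *Let $A_1,\dots,A_N$ be i.i.d. with law $\gamma_0$, where $N/d$ exceeds a sufficiently large absolute constant. Fix $\vartheta$ with*
$$\sqrt d\,\|\vartheta\|\le\tfrac16\min\{d,\log(N/d)\}.$$
*Then $\mathcal W_A(\gamma_0,\gamma_\vartheta)\le1.1$ with probability at least $0.99$.*

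*Proof.* **Step 1: a variance bound.** Put $a_i=A_i/\|A_i\|$. The vectors $\sqrt d\,a_i$ are isotropic and sub-Gaussian. For large $N/d$, with probability at least $0.995$,
$$\sum_ia_ia_i^\top\succeq\frac N{2d}I$$
(Vershynin, 2010, Theorem 5.39).

Let $f$ be $1$-Lipschitz for $\mathsf d_A$, let $y\sim\gamma_0$, and put $\Pi_i=I-a_ia_i^\top$. The oscillation of $f$ along any line parallel to $a_i$ is at most one. Hence $\operatorname{Var}(f(y)\mid\Pi_iy)\le1/4$.

Identify the Hermite polynomials of degree $j\ge1$ with symmetric $j$-tensors. Conditional expectation given $\Pi_iy$ acts on them as $\Pi_i^{\otimes j}$, and
$$I-\Pi_i^{\otimes j}\succeq a_ia_i^\top\otimes I^{\otimes(j-1)}.$$
Summing over $i$ and over degrees gives
$$\frac N{2d}\operatorname{Var}f(y)\le\sum_i\mathbb E\operatorname{Var}(f(y)\mid\Pi_iy)\le\frac N4.\tag{13}$$
Thus $\operatorname{Var}f\le d/2$ under $\gamma_0$, and by translation also under $\gamma_\vartheta$.

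**Step 2: a Gaussian coupling.** Assume $\vartheta\ne0$. Put $t=\sqrt d\,\|\vartheta\|$, $\varrho=\sqrt{t/d}$ and $b=\vartheta/(2\varrho)$, so that $\|b\|^2=t/4$. Take independent $a\sim\gamma_b$ and $\omega\sim N(\vartheta/2,(1-\varrho^2)I)$. Then
$$y=\omega-\varrho a\sim\gamma_0,\qquad y'=\omega+\varrho a\sim\gamma_\vartheta.$$
Let $R$ be the density of $(a,y)$ relative to $\gamma_0\otimes\gamma_0$. Then $\int R(a,y)\,\gamma_0(da)=1$ for every $y$. A Gaussian integral gives
$$\int R^2\,d(\gamma_0\otimes\gamma_0)=(1-\varrho^2)^{-d}\exp\Big(\frac{\|b\|^2}{1-\varrho^2}\Big)\le e^{3t}\le\sqrt{N/d}.$$
Therefore $\bar R=N^{-1}\sum_iR(A_i,\cdot)$ satisfies
$$\mathbb E\|\bar R-1\|_{L^2(\gamma_0)}^2\le d^{-1}\sqrt{d/N}.$$
The same holds in $L^2(\gamma_\vartheta)$ for the average $\bar R'$ built from the density of $(a,y')$ relative to $\gamma_0\otimes\gamma_\vartheta$. For large $N/d$, both norms are at most $0.01/\sqrt d$ with probability at least $0.995$.

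**Step 3: using the given directions.** Choose an index $i$ with probability proportional to $(d\gamma_b/d\gamma_0)(A_i)$, independently of $\omega$. The points $\omega-\varrho A_i$ and $\omega+\varrho A_i$ are at $\mathsf d_A$-distance at most one.

The first point has density $\bar R/\int\bar R\,d\gamma_0$ relative to $\gamma_0$, and the denominator is at least $0.99$. If $f$ is $1$-Lipschitz and centered under $\gamma_0$, then (13) and Cauchy–Schwarz bound its mean under this law by
$$\frac{\sqrt{d/2}\,\|\bar R-1\|_{L^2(\gamma_0)}}{0.99}\le0.01.$$
This law is therefore within $0.01$ of $\gamma_0$ in $\mathcal W_A$. Likewise, the law of the second point is within $0.01$ of $\gamma_\vartheta$. The triangle inequality proves the lemma. ∎

### C.2. Reduction to a Lipschitz test

Take $\kappa=K/2$ and $\kappa'=\kappa+h\le K$, so that $\kappa'^2-\kappa^2\ge Kh$. Suppose an estimator satisfies $\mathbb P(\mathrm{err}_k\ge Kh/2)\le0.1$ for all parameters. Put
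$$\mathcal A=\{D:\tilde\kappa(D)^2\ge(\kappa^2+\kappa'^2)/2\},\qquad T(D)=\min\Big\{1,\frac{\operatorname{dist}(D,\mathcal A)}{k+1}\Big\},$$
where the distance counts differing observations. The function $T$ is universally measurable, since its sublevel sets are projections of Borel sets.

With probability at least $0.9$, we have $T=1$ under signal $\kappa$. With probability at least $0.9$, we have $T=0$ under signal $\kappa'$. Thus, for any priors on the remaining parameters,
$$\mathbb E_\kappa T-\mathbb E_{\kappa'}T\ge0.8.\tag{14}$$
Average over the labels, which are fair coins independent of the $U_i$. We may then regard $T$ as a $[0,1]$-valued function of the matrix with rows $U_i$. It changes by at most $1/(k+1)$ when one row changes.

For $n\ge p$, it suffices to contradict (14) in each of two cases, with $c$ small:
$$h=c/\sqrt d,\qquad\text{or}\qquad k\ge1\ \text{ and }\ h=c\min\{1,kL/d\}.\tag{15}$$
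Let $C_1$ be a large constant, chosen before $c$.

### C.3. The case $n<C_1d$

Take $\Sigma=I$ and $\beta_*$ along the first axis. Since $\rho''\le1/4$,
$$\mathrm{KL}(f_\kappa\|f_{\kappa'})\le h^2/8,\qquad\mathrm{TV}(f_\kappa,f_{\kappa'})\le h/4.$$
Pinsker's inequality and a row-by-row maximal coupling give, respectively, the two bounds in
$$\mathbb E_\kappa T-\mathbb E_{\kappa'}T\le\min\Big\{\frac{h\sqrt n}4,\ \frac{nh}{4(k+1)}\Big\}.\tag{16}$$
As $L\le\log(eC_1)$, this contradicts (14) for both choices in (15). For arbitrary $n,p$, (16) also gives the lower bound $c\min\{1,n^{-1/2}+k/n\}$ with $\Sigma=I$.

### C.4. The remaining cases

**Hiding the signal column.** For $\xi\in\mathbb R^{p-1}$ and $g\sim N(0,I_p)$, take
$$X=(g_1+\xi^\top g_{-1},\ g_{-1}),\qquad\beta_*=\kappa(1,-\xi).$$
The signal strength is $\kappa^2$, and the signed data matrix is $[V+G\xi,\ G]$. Use the same construction for $\kappa'$.

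Give $\xi$ the prior $N(0,m^2I)$ and set $T_m(V,G)=\mathbb E_\xi T([V+G\xi,G])$. Shifting $\xi$ by $w$ changes its law by at most $\|w\|/m$ in total variation. Hence
$$|T_m(V+z+Gw,G)-T_m(V,G)|\le\frac{\|z\|_0}{k+1}+\frac{\|w\|}m.\tag{17}$$
If $n<p$, then $\operatorname{col}(G)=\mathbb R^n$ almost surely. Letting $m\to\infty$ contradicts (14) with $h=K/2$.

Now suppose $n\ge p$ and $n\ge C_1d$. Couple $G$ with a standard Gaussian matrix $A\in\mathbb R^{d\times n}$ so that $\ker A=\operatorname{col}(G)$, with $(A,G)$ independent of the signal columns. This is possible because both subspaces are uniform of dimension $p-1$. If $A(V'-V)=Az$, then $V'=V+z+Gw$ for some $w$, and (17) applies.

**Extracting Gaussian noise.** Let $\varphi$ be the $N(0,1/2)$ density. Since $f_u(v)\ge\phi(v)e^{-K|v|}$, there is a constant $\pi_0>0$ such that $f_u\ge2\pi_0\varphi$ for all $u\in[0,K]$. Write
$$f_u=\pi_0\varphi+(1-\pi_0)\tilde f_u.$$
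We have $(1-\pi_0)\tilde f_u\ge f_u/2$. By (6), the quantiles of $\tilde f_u$ therefore move at speed at most two in $u$.

Generate $V$ and $V'$ using the same set $J$ of indices assigned to $\varphi$. Off $J$, couple them so that $|V_i'-V_i|\le2h$. Put $N=\lfloor\pi_0n/4\rfloor$. For large $C_1$, with probability at least $0.99$, the set $J$ contains disjoint subsets $J_1,J_2$ of size $N$. Set $V_i'=V_i$ on $J\setminus J_1$.

Condition on $A,G,J$ and on all $V_i,V_i'$ with $i\notin J_1$. The vectors $AV$ and $AV'$ are then Gaussian with the same covariance $\Gamma=\frac12A_{J_1}A_{J_1}^\top$. Their means differ by $\sigma\vartheta$, where
$$\sigma^2=N/8,\qquad\vartheta=\sigma^{-1}\sum_{i\notin J}A_i(V_i'-V_i).$$
We have $\Gamma\succeq\sigma^2I$ with probability at least $0.99$. Since $\mathbb E\|\vartheta\|^2\le32h^2nd/N$, we also have $\|\vartheta\|\le Ch\sqrt d$ with probability at least $0.99$. Given $J$, the vector $\vartheta$ is independent of $A_{J_2}$.

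On these events, every coupling $(y,y')$ of $\gamma_0$ and $\gamma_\vartheta$ lifts to a coupling of the conditional laws of $V,V'$ such that
$$A(V'-V)=\sigma(y'-y).$$
To construct it, add the conditional mean of $AV$ and a common $N(0,\Gamma-\sigma^2I)$ vector to $\sigma y$ and $\sigma y'$. Then sample $V_{J_1}$ given $AV$, and $V'_{J_1}$ given $AV'$.

Define $\mathsf d_A$ from the columns in $J_2$. By (17) and dominated convergence, the conditional expectations of $T_m(V,G)$ and $T_m(V',G)$ differ, in the limit superior as $m\to\infty$, by at most
$$\mathbb E\min\{1,\ \mathsf d_A(y,y')/(k+1)\}.\tag{18}$$

**Conclusion.** For $h=c/\sqrt d$, we have $\|\vartheta\|\le1$. A maximal coupling makes (18) at most $1/2$.

For the second choice in (15), let $j=\lceil k/2\rceil$. For large $C_1$, we have $\log(N/d)\ge L/2$. Thus, for small $c$, Lemma C.1 applies to $\vartheta/j$. With probability at least $0.99$, translation invariance and the triangle inequality give
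$$\mathcal W_A(\gamma_0,\gamma_\vartheta)\le j\,\mathcal W_A(\gamma_0,\gamma_{\vartheta/j})\le1.1j\le0.55(k+1).$$
So (18) is at most $0.55$ for a suitable coupling.

The exceptional events have total probability at most $0.04$. By the reverse Fatou lemma, the left side of (14) has limit superior at most $0.59$ as $m\to\infty$. This is a contradiction. ∎

## D. Proof of Theorem 5.3

Constants here may depend on $K,\delta,C_\Sigma$. We may assume that $n$ is large and $t\le d$, since $d\ge(1-1/\delta)n$ and the error is bounded. In this regime $L$ and $\|\ell\|_\infty$ are bounded.

**Clean data.** The singular values of a standard Gaussian $N\times p$ matrix lie within $\sqrt p+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2010, Corollary 5.35). Since $U_iU_i^\top=X_iX_i^\top$, a union bound gives constants $c_0,C_0,\epsilon_0>0$ such that, with probability at least $1-Ce^{-cn}$,
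$$\sum_iU_iU_i^\top\preceq C_0nI,\qquad\sum_{i\notin J}U_iU_i^\top\succeq c_0nI\quad\text{whenever }|J|\le\epsilon_0n.\tag{19}$$
Work on this event and on $\Omega$. We may assume $k\le\epsilon_0n/10$, since the claim is otherwise trivial.

By Lemma A.3, an optimal clean residual has norm at most $\|q\|+\|z\|\le3\sqrt n$. A clean minimizer therefore lies in the ball of radius $r_0=4/\sqrt{c_0}$.

**Filtering.** Give each observed row $U_i'$ weight $w_i=1$. While $\sum_iw_iU_i'U_i'^\top$ has an eigenvalue above $2C_0n$, take a corresponding unit eigenvector $v$ and update
$$w_i\leftarrow w_i\Big(1-\frac{(v^\top U_i')^2}{\max_{j:w_j>0}(v^\top U_j')^2}\Big).$$
Each round sets a positive weight to zero, so there are at most $n$ rounds. By (19), the corrupted rows lose more weight than the clean rows in each round. The total loss is therefore at most $2k$.

Replace the rows with $w_i<1/2$, of which there are at most $4k$, by zero. The resulting data satisfy
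$$D''\in\mathcal B_{5k}(D),\qquad\sum_iU_i''U_i''^\top\preceq4C_0nI.$$

**Optimization.** Minimize the objective in (2) for $D''$ over $\|\beta\|\le r_0$. The value differs from $S(D)$ by at most $5k\|\ell\|_\infty$.

On this ball, the squared residuals sum to at most $C_2n$, where $C_2$ does not depend on $\eta$ or $\tau_0$. Choose $\eta\le c_0/(8C_0)$, and then $\tau_0$ so large that $C_2/\tau^2\le\epsilon_0/2$. At every point of the ball, all but $\epsilon_0n$ rows are then clean and have residual in $(-\tau,\tau)$.

Along any unit-speed segment in the ball, the second derivative of the objective is thus, almost everywhere, at least
$$2c_0n-8\nu C_0n\ge c_0n$$
and at most $8C_0n$. Projected gradient descent finds the optimal value to within one in $O(\log n)$ iterations.

**Calibration.** At each grid point $u$, simulate $n$ clean data sets with $\Sigma=I$ and apply the same procedure. By Theorem 3.1, each resulting value is within $C\sqrt n$ of $M(u)$ with probability at least $3/4$. By Hoeffding's inequality, all sample medians have this accuracy with probability at least $1-Ce^{-cn}$.

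Appendix B.3 now gives the upper bound. Optimality follows from (16). ∎

## E. Proof of Theorem 4.2

Here $V\sim f_\kappa$ is a scalar, $\|\cdot\|$ is the $L^2$ norm, and constants do not depend on $\lambda$.

### E.1. Reformulating the system

Put $\gamma=2/\delta<1/2$ and $\ell_\lambda(t)=\rho(-t)+\lambda t^2/2$. From the solution $(\alpha_*,\sigma_*,\tilde r_*)$ of Li and Liu, define
$$a=\kappa\alpha_*,\qquad\sigma=\sigma_*,\qquad r=\tilde r_*/(1-\lambda\tilde r_*)>0.$$
Let $W=aV+\sigma Z$, let $T=T(W)$ solve $T+r\ell_\lambda'(T)=W$, and put $H=W-T=r\ell_\lambda'(T)$.

In their notation, $T(w)=-\operatorname{Prox}_{\tilde r_*\rho}(-(1-\lambda\tilde r_*)w)$. With $Z_1$ another independent standard normal variable, their three equations become
$$\mathbb EH^2=\gamma\sigma^2,\qquad2\mathbb E[\rho''(\kappa Z_1)T(aZ_1+\sigma Z)]=\gamma\alpha_*,\qquad\mathbb ET'(W)=1-\gamma.$$
Gaussian integration by parts gives
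$$\mathbb E[VT]=a,\qquad\mathbb E[ZT]=(1-\gamma)\sigma.\tag{20}$$
It follows that $\mathbb E[VH]=0$, $\mathbb E[ZH]=\gamma\sigma$ and $\mathbb E[HT]=0$.

Let $\mathcal C$ be the cone of variables $T_1=a_1V+\sigma_1Z-H_1$ with $\|H_1\|\le\sqrt\gamma\,\sigma_1$. Cauchy–Schwarz gives $\mathbb E[HT_1]\ge0$. By convexity of $\ell_\lambda$, for all $T_1\in\mathcal C$,
$$\mathbb E[\ell_\lambda'(T)T_1]\ge0,\qquad\mathbb E\ell_\lambda(T)\le\mathbb E\ell_\lambda(T_1).\tag{21}$$
Taking $T_1=0$ gives $\mathbb ET_-\le\log2$. Put $s=1+\sqrt{a^2+\sigma^2}$.

### E.2. Below the boundary

Suppose that $s\to\infty$ and $(a,\sigma)/s\to(\bar a,\bar\sigma)$ along a sequence $\lambda\to0$. Then $T_-/s\to0$ in probability. Since $|H|\ge(W_--T_-)_+$, Fatou's lemma gives
$$\mathbb E(\bar aV+\bar\sigma Z)_-^2\le\gamma\bar\sigma^2.$$
As $V$ has full support, this forces $\bar\sigma>0$, and hence $\Phi(\kappa)\le\gamma$. It also forces $\bar a\ne0$, because $\gamma<1/2$.

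Thus $s=O(1)$ at $\kappa_-$. At any fixed $\kappa$ where $s\to\infty$, both $a^2$ and $\sigma^2$ are eventually at least $cs^2$.

### E.3. Above the boundary

At $\kappa_+$, there are $b\in\mathbb R$ and $\epsilon>0$ with $\mathbb E(\epsilon-bV-Z)_+^2\le\gamma$. Then $T_1=\max(bV+Z,\epsilon)/\epsilon$ belongs to $\mathcal C$ and is at least one. Applying (21) to $\log(1/\lambda)T_1$ gives
$$\frac\lambda2\|T\|^2\le\lambda+\frac\lambda2\log^2(1/\lambda)\|T_1\|^2.$$
By (20), $a^2+\sigma^2=O(\log^2(1/\lambda))$.

### E.4. At the boundary

Let $\kappa=\kappa_c$ and $\lambda\le0.1$. We first show that $r\le Cs^2$, and may assume $r\ge12$. Since $\ell_\lambda'(1)\le-1/6$, we have $T\ge1$ whenever $W\ge-r/12$. Therefore
$$\gamma\sigma^2=\mathbb EH^2\ge\mathbb EW_-^2+\mathbb P(W\le0)-\mathbb E[(1+W^2)\mathbf1\{|W|>r/12\}].$$
At $\kappa_c$, we have $\mathbb EW_-^2\ge\gamma\sigma^2$. Also $\mathbb P(W\le0)\ge c$, and the last expectation is at most $Cs^4/r^2$. This proves $r\le Cs^2$.

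If $W\le1$, then either $T\le2$, or
$$r\rho'(-T)=(1+r\lambda)T-W\ge1.$$
In both cases, $\rho'(-T)\ge cs^{-2}$.

Let $b$ attain the minimum defining $\Phi(\kappa_c)$. Then $T_c=(bV+Z)_+$ belongs to $\mathcal C$. On the disc $V^2+Z^2\le s^{-2}$, we have $W\le1$. The density of $(V,Z)$ is bounded below on the unit disc, so
$$\mathbb E[T_c\mathbf1\{V^2+Z^2\le s^{-2}\}]\ge cs^{-3}.$$
The first inequality in (21), together with $\|T\|\le2s$, now gives
$$cs^{-5}\le\mathbb E[\rho'(-T)T_c]\le\lambda\mathbb E[TT_c]\le C\lambda s.$$
Hence $s\ge c\lambda^{-1/6}$. By Appendix E.2, both $F_1(\kappa_c)=\sigma^2$ and $F_2(\kappa_c)=a^2$ are at least $c\lambda^{-1/3}$ for small $\lambda$. ∎
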